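# NEAR-OPTIMALITY OF (s,S) STOCHASTIC INVENTORY SYSTEMS WITH GENERAL WAITING COSTS

Claude

*Autonomous unpublished manuscript*

This article determines the waiting costs under which (s,S) ordering is uniformly near-optimal. The model is a periodic-review, average-cost backorder system with a divisible product, i.i.d. demand of finite mean, a constant lead time, a setup cost, and a linear holding cost. A unit of demand that waits $w$ periods costs $\beta(w)$, where $\beta$ is any nondecreasing function with $\beta(0)=0<\beta(1)$. The firm may serve customers in any order and may withhold stock, provided that the mean backlog stays finite. We prove that (s,S) ordering with a suitable service rule is within a constant factor of optimal, uniformly over demand distributions, lead times, and cost rates, if and only if $\beta(2w)/\beta(w)$ is bounded. For concave $\beta$ the factor is at most 6, and at most 4 without a setup cost. Neither number can be replaced by one below 2. The proof combines an arbitrary policy with its own time reversal.

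## 1. INTRODUCTION

An (s,S) policy raises the inventory position to $S$ whenever it has fallen to $s$ or below. The theory behind this rule condenses holding and shortage costs into a loss function of the inventory position and then relies on the shape of that function. Chen and Feng [3] observed that nonlinear shortage costs can destroy the required quasiconvexity, and they asked when (s,S) policies remain globally optimal.

With nonlinear shortage costs, however, the loss function is itself a restriction. It presumes first-come–first-served (FCFS) service. If each late unit incurs a fixed charge, which is the shadow cost of a fill rate, then it is cheaper to serve a new customer than one who is already late. Moreover, when the position is negative, a nonlinear waiting cost depends on the ages of the backorders. The state of the unrestricted problem therefore includes the whole pipeline and the age profile of the backlog.

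This article asks for which waiting costs the (s,S) rule remains adequate in that problem. Among nondecreasing costs $\beta$ with $\beta(0)=0<\beta(1)$, the answer is complete for the model of Section 2. The worst-case ratio of (s,S) ordering, with the best service rule, to the optimum is finite exactly when $\beta$ is *doubling*, that is, when $\beta(2w)\le\kappa\beta(w)$ for some $\kappa$ (Theorem 8). No convexity or concavity is needed. Powers, S-shaped costs such as $\min(w^2,100)$, and all concave costs qualify, whereas $e^{\sqrt w}-1$ does not.

The main step concerns base-stock ordering and holds for every nondecreasing $\beta$, including time-window penalties. Any policy can be imitated by a base-stock policy that holds at most twice the stock and whose waits, once divided by 8, cost at most a constant times as much (Theorem 5). The idea is as follows. Averaged over its pipeline, any policy becomes a plan for meeting one lead time of random demand from a constant supply. Run backward, the same plan meets a constant demand from a random supply. Base-stock deliveries repeat demands that have already been observed, so the backward plan can be carried out in real time. Joining the two plans cancels the constant stream.

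The optimality of (s,S) policies goes back to Scarf [13] and Veinott [15]; see Zheng [17] for a short proof and Perera and Sethi [11] for a survey. Nonlinear backorder costs under FCFS were studied by Chen and Zheng [2], Rosling [12], Chen and Feng [3], Huh et al. [6], and Badía, Sangüesa, and Federgruen [1]. The fixed charge already appears in Hadley and Whitin [4]. Perera, Janakiraman, and Niu [10] treat very general costs for unit demands. The closest work is that of Van Foreest, Teunter, and Syntetos [14]. They point out that FCFS is suboptimal under a fixed charge and analyze base-stock policies that reserve stock. Uniform guarantees are known for linear backorder costs (Levi and Shi [7]) and for lost sales with Poisson demand (Hu [5]).

Four ingredients are borrowed. Averaging the pipeline of a stationary policy follows Xin and Goldberg [16]. Treating the zero-setup problem and batching separately is also the plan of Hu [5]. The nested structure of concave-cost matchings on a line is classical (McCann [9]). Lemma 4 uses the budget-doubling device of rent-or-buy problems (see [8]).

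Section 2 describes the model. Section 3 constructs the service rule for base-stock ordering. Section 4 adds the setup cost and states the characterization. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. THE INVENTORY MODEL AND WAITING COSTS

### 2.1. Notation

- $K\ge0$, $h>0$ = the setup cost and the holding cost rate
- $\beta(w)$ = the cost of a unit that waits $w$ periods; it is nondecreasing, and $\beta(0)=0$
- $L$ = the lead time, and $\tau=L+1$
- $D_t$ = the demand in period $t$, and $D(u,t]=D_{u+1}+\dots+D_t$
- $A_t$ = the delivery in period $t$
- $I_t,\ B_t$ = the stock and the backlog at the end of period $t$, and $N_t=I_t-B_t$
- $X_{d,t}$ = the part of $D_d$ that is still waiting at the end of period $t\ge d$
- $T_x=\min\{t:D(0,t]\ge x\}$ and $M(x)=ET_x$, for $x>0$

### 2.2. A Periodic Review Inventory System

Demands are nonnegative and i.i.d., with mean $\mu\in(0,\infty)$. In each period an order may be placed, the order placed $L$ periods earlier arrives, demand occurs, and the firm decides whom to serve. Thus $A_{t+\tau}$ is fixed before $D_{t+1}$ is seen. A unit is charged $\beta(j)-\beta(j-1)$ at the $j$th period end at which it is waiting. The system starts with no backlog, nothing on order, and a finite stock chosen by the policy.

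The product is divisible, and a *customer* is a particle of demand. Every rule below moves finitely many lots per period, and a one-to-one assignment means an assignment of equal amounts.

A policy is *admissible* if it is nonanticipative, possibly randomized, and has a finite long-run mean backlog. Its cost is the upper limit of its expected average cost. Let $C^*$ be the infimum over all admissible policies. Let $C^{sS}$ be the infimum over those whose orders follow an (s,S) rule. Base-stock ordering is included as the case $s=S$.

### 2.3. An Example in Which FCFS Fails

Let $K=0$, $h=1$, and $\beta(w)=1$ for $w\ge1$. Demand equals 1, 2, or 3 with probabilities $\varepsilon$, $1-2\varepsilon$, and $\varepsilon$. Under FCFS with no stock withheld, the loss function is

$$G(y)=E(y-D(0,\tau])^++E\min\{D_\tau,(D(0,\tau]-y)^+\}.$$

It is linear between integers, equals $2\tau\varepsilon+O(\varepsilon^2)$ at $y=2\tau$, and is at least $1-O(\varepsilon)$ at every other integer.

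Now order 2 units each period, changing this by one only to keep the position in $\{-R,\dots,0\}$, and serve the newest customers first. No stock is held, and the cost per period is $E(D_t-A_t)^+$. The position is uniform in the long run, so orders of size 1 have frequency $\varepsilon/(R+1)$. The cost is therefore at most $\varepsilon+\varepsilon/(R+1)$, and $C^*\le\varepsilon$. As $\varepsilon\to0$, the best FCFS policy loses a factor of at least $2(L+1)$.

## 3. FINDING A SERVICE RULE FOR BASE-STOCK ORDERING

### 3.1. Runs and Preliminary Results

A *concave cost* is a concave nondecreasing function $g$ on $\{0,1,\dots\}$ with $g(0)=0$. It can be written as

$$g(u)=pu+\sum_{j\ge1}\alpha_j\min(u,j),\qquad p,\alpha_j\ge0,\qquad p+\sum_j\alpha_j=g(1).$$

Let $Y_t\ge0$, with $Y_t=0$ for $t\le0$. A *run* at level $\ell\ge0$ is a maximal interval of periods in which $Y_t>\ell$. Put $U_jY(t)=Y_t-\min_{t-j\le u\le t}Y_u$. This is the measure of the levels at which $t$ is among the first $j$ periods of a run. Cutting all runs at period $n$, we obtain

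$$\int_0^\infty\sum_{\text{runs at }\ell}g(\text{length})\,d\ell=\sum_{t=1}^n\Big[pY_t+\sum_j\alpha_jU_jY(t)\Big].\tag{1}$$

Let $V_g(Y)$ be the upper limit of the expectation of (1) divided by $n$. If $Y$ is integrable and stationary, or periodic in distribution, then $V_g(Y)$ is the steady-state mean of the bracket. The start-up has no effect, by dominated convergence.

**LEMMA 1:**

*(a) Suppose that $Y$ is the content of a queue. The total of $g(\text{time spent through period }n)$ over its members is at least (1). Equality holds if the newest members always leave first.*

*(b) Fix the orders, and let $Y_t\ge N_t^-$ be nonanticipative. Then $B_t=\min\{Y_t,\max(B_{t-1},N_t^-)\}$ is a feasible backlog, (1) is no larger for $B$ than for $Y$, and*

$$I_t\le(I_{t-1}+A_t-D_t)^+.\tag{2}$$

PROOF: (a) The charge in period $t$ is $pY_t$ plus, for each $j$, $\alpha_j$ times the amount present that joined after $t-j$. The other members were present throughout $[t-j,t]$. Their amount is thus at most $\min_{t-j\le u\le t}Y_u$, with equality if the newest leave first.

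(b) Feasibility means $N_t^-\le B_t\le B_{t-1}+D_t$. It follows from $N_t^-\le N_{t-1}^-+D_t$. We have $B\le Y$, and $B_{t-1}>\ell$ together with $Y_t>\ell$ implies $B_t>\ell$. Hence the runs of $B$ are final segments of distinct runs of $Y$. Finally, $B_t>B_{t-1}$ forces $B_t=N_t^->0$ and so $I_t=0$. This gives (2). ■

Fix an admissible policy with finite mean stock and finite waiting cost, and call it the *benchmark*. Choose horizons along which its order frequency, mean stock, and average waiting cost converge to $f$, $i$, and $W$. Its cost is at least $Kf+hi+W$. For an integer $\theta\ge0$, let

$$Q_t=B_t-\sum_{t-\theta<d\le t}X_{d,t}\ \ge0$$

be the backlog that has waited more than $\theta$ periods.

**LEMMA 2:** *There is a stationary integrable process $(D,A,I,B,X)$, indexed by all integers, with the following properties.*

*(a) It satisfies $N_t=N_{t-1}+A_t-D_t$, $D_d\ge X_{d,d}\ge X_{d,d+1}\ge\dots\ge0$, and $A,I,Q\ge0$. It satisfies (2) if the benchmark does.*

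*(b) The demands after $t$ are i.i.d. with the given law. They are independent of the history $\mathcal F_t$, which includes the deliveries through $t+\tau$.*

*(c) $EA_0=\mu$, $P(A_0>0)\le f$, and $EI_0\le i$. With $r_j=EX_{0,j-1}$,*

$$\sum_{j\ge1}[\beta(j)-\beta(j-1)]\,r_j\le W.\tag{3}$$

*(d) $V_g(Q)\le W$ for every $\theta$ and every concave cost $g$ with $g(u)\le\beta(\theta+u)$ for $u\ge1$.*

PROOF: View the benchmark from a uniformly chosen period of each horizon. Every coordinate has a bounded mean, so a subsequence converges weakly in the product topology. The limit is stationary. Closed constraints and independence pass to the limit, which gives (a) and (b). Fatou's lemma gives integrability and the inequalities in (c). Stationarity of $N$ gives $EA_0=\mu$. For (d), a customer who has spent $u\ge1$ periods in $Q$ has been charged at least $g(u)$. Apply Lemma 1(a) to the benchmark, and then Fatou's lemma. ■

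### 3.2. Folding the Benchmark

For an integrable variable $Z$ of the stationary process and a demand vector $e=(e_1,\dots,e_\tau)$, write

$$Z[e]=E[Z\mid (D_1,\dots,D_\tau)=e].$$

If $Z$ is $\mathcal F_k$-measurable, then $Z[e]$ depends only on $e_1,\dots,e_k$. It is constant when $k\le0$.

Divide the time of the real system into *blocks* of $\tau$ periods. Let $t>\tau$ be the $k$th period of its block. Let $e$ list the real demands of this block, and let $\bar e$ list those of the preceding block *in reverse order*. The *fold* of an integrable process $Y$ adapted to $(\mathcal F_t)$ is

$$Y^\circ_t=Y_k[e]+Y_{\tau-k}[\bar e].$$

It is known at the end of period $t$. Folding is linear and preserves nonnegativity. Since $\bar e$ has the same law as $e$, folding doubles the mean of a stationary process.

By Lemma 2, $N_k[e]=EN_0+k\mu-(e_1+\dots+e_k)$ for $0\le k\le\tau$. Therefore

$$I_t^\circ-B_t^\circ=S^\circ-D(t-\tau,t],\qquad S^\circ=\tau\mu+2EN_0.\tag{4}$$

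The right-hand side is the net inventory of a base-stock policy.

**LEMMA 3:** *If $Y\ge0$ is stationary, integrable, and adapted, then $V_g(Y^\circ)\le4V_g(Y)$ for every concave cost $g$.*

PROOF: Put $q=EY_0$ and $b_j=EU_jY(0)$. We have $b_0=0$ and

$$b_{j+1}-b_j=\int_0^\infty P\{Y_0\le\ell<\min(Y_1,\dots,Y_{j+1})\}\,d\ell,$$

so $b_j$ is nondecreasing and concave.

A block with demands $e$, whose reversal is $e'$, contributes the excursion

$$Y_1[e],\dots,Y_\tau[e],\ Y_{\tau-1}[e'],\dots,Y_0[e']=q$$

to itself and the next block. Call the step between the two halves the *seam*. The excursions of the even blocks form one process, those of the odd blocks form another, and $Y^\circ$ is their sum. Let $P$ be either process. As $U_j$ is subadditive, it suffices to show that $U_jP$ has average mean at most $2b_j$.

Since $EP_t=q$, we must bound the *deficit* $q-E\min_{[t-j,t]}P$, averaged over the $2\tau$ phases of $t$. By Jensen's inequality, any $k+1$ consecutive terms of $Y_0[e],\dots,Y_\tau[e]$ have deficit at most $b_k$.

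Suppose that $j\le\tau$. For $j$ phases the interval crosses the seam. Adjoining the value $q$ to each half shows that its deficit is at most $2b_\tau$. For $j-1$ phases it has the final value $q$ of an excursion in its interior, and splitting it there gives at most $2b_j$. In every other phase the deficit is at most $b_j$. The average is at most $b_j+(j/\tau)b_\tau\le2b_j$.

Suppose that $j>\tau$. Put

$$\zeta=\min_{\tau-j\le u\le0}Y_u,\qquad\eta=\zeta-\min_{\tau-j\le u\le\tau}Y_u\ge0.$$

Then $\zeta[e]=q-b_{j-\tau}$ and $E\eta=b_j-b_{j-\tau}$. Also, $Y_k[e]\ge q-b_{j-\tau}-\eta[e]$ for $0\le k\le\tau$. The interval meets $1+j/\tau$ blocks on average. By concavity, the average deficit is at most

$$b_{j-\tau}+(1+j/\tau)(b_j-b_{j-\tau})\le2b_j.\qquad■$$

### 3.3. Waiting Slots

For concave $\beta$, the size of the backlog determines the least waiting cost. In general we must also decide who waits. We do so by dividing $B^\circ$ into *slots*, each open for an interval of periods, in which customers are seated. Set

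$$\theta=\lfloor(\tau-1)/2\rfloor,\qquad\text{so that}\qquad2\theta<\tau\le2\theta+2.$$

*Short slots.* Let $J$ be an interval of periods that starts at $d$ and has length $1\le|J|\le\theta$. In the stationary process, let $m_J$ be the part of $D_d$ whose wait, truncated at $\theta$, equals $|J|$. Then

$$B_t=Q_t+\sum_{J\ni t}m_J,\qquad\sum_{J\text{ starts at }d}m_J\le D_d,\qquad\sum_{J\text{ starts at }d}\beta(|J|)Em_J\le W,\tag{5}$$

where the last inequality follows from (3). In each real block after the first, $J$ generates two lots of slots, both of *size* $|J|$.

- An amount $m_J[e]$ is open at the positions $k\in[1,\tau]$ with $k\in J$. If $d\ge1$, these are *entry slots*.
- An amount $m_J[\bar e]$ is open at the positions $k\in[1,\tau]$ with $\tau-k\in J$. If $d\ge1$, these are *exit slots*.

If $d\le0$, slots of either kind are *boundary slots*. A slot *closes* in the period after its last open one.

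This schedule is nonanticipative. The vector $\bar e$ is known in advance. For each $d$, the amount of the first kind open at position $k$ is $X_{d,k}[e]$ when $0\le k-d<\theta$, and zero otherwise.

We use four facts.

(F1) The entry slots that open in a period total at most that period's demand, by (5).

(F2) The exit slots that close in a period total at most that period's base-stock delivery. Indeed, those with a given $d$ close at position $\tau-d+1$, where the delivery is $\bar e_d$.

(F3) A boundary slot of size $w$ lies within the first $w$ or the last $w$ positions of its block. None is open at position $\theta+1$.

(F4) Charging $\beta(\text{size})$ for every short slot costs at most $2(\tau+\theta)W/\tau\le3W$ per period, by (5).

*Tickets.* The remaining slots come from cutting each run of $Q^\circ$ into consecutive pieces, called *tickets*. A ticket of length $v$ is charged $\beta(\theta+v)$. The cutting cannot depend on how long the run will last.

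**LEMMA 4:** *There are a concave cost $g$, with $g(u)\le\beta(\theta+u)$ for $u\ge1$, and a fixed sequence of ticket lengths, possibly infinite, with the following property. If a run of length $u$ is cut according to the sequence, with the last ticket truncated, then its tickets are charged at most $16g(u)$ in total.*

PROOF: Put $a=\beta(\theta+1)$. If $a=0$, take $g=0$ and tickets of length one. Otherwise, let $u_k=\sup\{u:\beta(\theta+u)<2^{k+1}a\}\ge1$ for $k\ge0$. Define $g(0)=0$ and

$$g(u)=\frac a2\inf_{k\ge0}2^k\Big(1+\frac u{u_k}\Big),\qquad u\ge1.$$

This is a concave cost. If $2^ka\le\beta(\theta+u)<2^{k+1}a$, then $u\le u_k$, and so $g(u)\le2^ka\le\beta(\theta+u)$.

Issue tickets in rounds $n=0,1,\dots$. In round $n$, choose $k\le n$ to maximize $2^{n-k}u_k$, and issue $2^{n-k}$ successive tickets of length $u_k$. The round is charged at most $2^{n+1}a$.

Suppose that the run ends in round $n$. Its total charge is at most $2^{n+2}a$. It outlasted every earlier round, so $u>2^{n-1-k}u_k$ for each $k<n$. Every term of the infimum is therefore at least $2^{n-1}$, and $g(u)\ge2^{n-2}a$. ■

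Cut the runs of $Q^\circ$ in this way. By Lemmas 2(d), 3, and 4,

$$\text{the average ticket charge is at most }16V_g(Q^\circ)\le64W.\tag{6}$$

By (5), the short slots and tickets open in period $t$ total exactly $B_t^\circ$.

### 3.4. The Algorithm

Use the base-stock level $S_1=\max(S^\circ,0)$ and the initial stock $S_1$. Put $z=S_1-S^\circ$. By (4), $z\le B_t^\circ$. We add an amount $z$ of *dummies*, who occupy slots but are never served and cost nothing.

A customer *owns* the first ticket that he enters. If he is still waiting, he is *overdue* from the start of the block after the one in which that ticket was last open. Service in the first block is FCFS. In every later period, the following steps are taken after the delivery and the demand.

**Slot algorithm**

- **Step 1 (Opening and closing).** Close and open slots as scheduled. Fill the new entry slots with new customers. Overdue customers give up any slots that they hold.
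- **Step 2 (Service).** While stock lasts, serve the customers who have no slot, in this order:
  - 2.1. those whose exit slot has just closed and who arrived before the current block;
  - 2.2. overdue customers;
  - 2.3. the others whose exit slot has just closed;
  - 2.4. all the rest.

  A customer left unserved in group 2.3 is *bumped*.
- **Step 3 (Releasing surplus).** If the backlog plus $z$ exceeds $B_t^\circ$, serve further customers until equality holds.
- **Step 4 (Seating).** Customers and dummies who have no slot take vacant ones.

**THEOREM 5:** *Let $\beta$ be nondecreasing with $\beta(0)=0$. For base-stock ordering at level $S_1$, the following hold.*

*(a) The slot algorithm has mean stock at most $2i$. Its average waiting cost, measured by $\beta(\lceil w/8\rceil)$, is at most $131W$.*

*(b) If $\beta$ is concave, some service rule has mean stock at most $2i$ and average waiting cost, measured by $\beta$, at most $4W$.*

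PROOF: For (b), apply Lemma 1(b) with $Y_t=B_t^\circ-z$ after the first block and $Y_t=N_t^-$ during it, and serve the newest customers first. By (4), this is feasible and the stock is at most $I_t^\circ$. By Lemma 3 and Lemma 2(d) with $\theta=0$, the waiting cost is at most $V_\beta(B^\circ)\le4W$.

We prove (a) in four parts.

*Feasibility and stock.* Step 1 is possible by (F1). Whenever the real backlog is $b$, equation (4) shows that the real stock is $I_t^\circ+(b+z-B_t^\circ)$. Hence Step 3 has enough stock. It has enough customers because $z\le B_t^\circ$. Afterward $b+z\le B_t^\circ$. Thus Step 4 is possible, the mean backlog is finite, and the stock is at most $I_t^\circ$, whose mean is at most $2i$.

If Step 3 serves anyone, then stock was left after Step 2, so no real customer lacks a slot. All vacancies are then filled by dummies, who stay until their slots close. Apart from Step 3, only overdue customers leave a slot before it closes. Consequently, each slot is occupied by at most one customer who is not overdue while in it. In particular, a ticket has at most one owner. Also, a customer can take an entry slot only on arrival.

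*Overdue customers are served within the block.* The overdue customers of a block are determined in its first period. Suppose that some remain at its end. Then stock ran out in group 2.1 or 2.2 in every period, so no arrival of this block has been served. The final stock is zero, and the backlog exceeds the block's demand. This is impossible, because the net inventory is $S_1\ge0$ minus that demand.

*Waiting times.* First, consider a customer who has neither been bumped nor entered a ticket. He occupies at most one entry slot, then some boundary slots, and then at most one exit slot. When an exit slot closes, he is served: by (F2) if he is in group 2.1, and by assumption otherwise. Let $w$ be the largest size among his slots. His periods in boundary slots are consecutive, so (F3) limits them to $2w$. His wait is at most $4w$.

Next, every customer waits at most $\tau+2\theta$ periods before being served or entering a ticket. He spends at most $\tau$ periods in his arrival block. In the next block he spends at most $\theta$ periods in boundary slots, by (F3), and at most $\theta$ in an exit slot. He is then served in group 2.1. Hence a bumped customer who owns no ticket waits at most $8(\theta+1)$.

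Finally, the owner of a ticket of length $v$ waits at most $2\tau-2$ periods after it was last open. His whole wait is at most

$$(\tau+2\theta)+v+(2\tau-2)\le8\theta+4+v\le8(\theta+v).$$

These bounds also apply to elapsed waits at a finite horizon, with tickets truncated there.

*Cost.* Charge a customer of the first kind to his largest slot. By (F4), this totals at most $3W$ per period. Charge an owner to his ticket. By (6), this totals at most $64W$.

By (F2), the amount bumped in a period is at most the amount served in group 2.2. The total amount bumped is therefore at most the total amount of tickets. Each bumped nonowner costs at most $\beta(\theta+1)$, which is no more than any ticket's charge. This adds at most $64W$. Customers left from the first block may be counted as bumped; their expected amount is finite, so they do not affect the average. ■

## 4. NEAR-OPTIMALITY OF (s,S) POLICIES: A CHARACTERIZATION

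From now on, $\beta(1)>0$.

**DEFINITION 1:** *The waiting cost $\beta$ is doubling if $\kappa=\sup_{w\ge1}\beta(2w)/\beta(w)$ is finite.*

**DEFINITION 2:** *The ratio $\rho(\beta)\in[1,\infty]$ is the least constant such that $C^{sS}\le\rho(\beta)C^*$ for all demand distributions and all $L$, $h$, and $K$.*

Let $\beta$ be doubling. Fix $x>0$ and put $n=\lceil4M(x)\rceil\le5M(x)$. Markov's inequality gives $P(T_x>n)\le1/4$, and independence gives $P(T_x>kn)\le4^{-k}$. Hence

$$E\beta(T_x)\le\Gamma\beta(n),\qquad\Gamma=1+\sum_{k\ge0}\kappa^{k+1}4^{-2^k}<\infty.\tag{7}$$

The function $c(x)=\min\{hM(x),E\beta(T_x)\}$ is therefore finite, positive, and nondecreasing. For $K>0$, define $\Delta$ by

$$\int_0^\Delta c(x)\,dx=K,\tag{8}$$

and write $M=M(\Delta)$. This will be the value of $S-s$. It does not depend on the lead time.

**LEMMA 6:** *Suppose that $\beta(u+v)\le\gamma[\beta(u)+\beta(v)]$ for all $u,v$, where $\gamma\ge1$. Suppose that a base-stock policy with level and initial stock $S_1\ge0$ has holding and waiting cost $C_1$. Then some (s,S) policy with $S-s=\Delta$ costs at most $\gamma(C_1+2K/M)$.*

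PROOF: Let the base-stock system draw its deliveries $D_{t-\tau}$ from a fictitious FCFS depot. The depot is restored at once to net inventory $S_0\in[0,\Delta]$ whenever the requests since its last replenishment reach $\Delta$. Its replenishments are exactly the deliveries of the (s,S) policy with $S=S_0+S_1$ and $s=S-\Delta$.

In a depot cycle, the particle of rank $x\le S_0$ is held for $T_x$ periods. A particle of rank $x\in(S_0,\Delta)$ waits $T_\Delta-T_x$ periods, which is stochastically at most $T_{\Delta-x}$. Later particles do not wait. The expected cycle cost is at most

$$K+\int_0^{S_0}hM(x)\,dx+\int_0^{\Delta-S_0}E\beta(T_x)\,dx.$$

Let $S_0$ be the measure of $\{x\in(0,\Delta):hM(x)\le E\beta(T_x)\}$. Both integrands are nondecreasing, so the two integrals total at most $K$ by (8). The depot thus costs at most $2K/M$ per period.

Run the base-stock service rule as if the depot were never late. Hand each particle to its customer once it has been both assigned and delivered. The physical stock is at most the sum of the two nominal stocks, and each wait is at most the sum of the two nominal waits. ■

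**LEMMA 7:**

*(a) If $\beta$ is doubling, then $K/M\le14\Gamma(Kf+hi+W)$.*

*(b) If $\beta$ is concave and the benchmark satisfies (2), then $K/M\le2Kf+hi+W$.*

PROOF: We work with the stationary process of Lemma 2.

(a) Put $n=\lceil4M\rceil$. With probability at least $3/4$, we have $D(0,n]\ge\Delta$. In that event, there is a delivery in periods $1,\dots,2n$, or $I_0>\Delta/2$, or at least $\Delta/2$ of this demand waits $n$ periods or more. Markov's inequality gives

$$\frac34\le2nf+\frac{2i}\Delta+\frac{2nr_n}\Delta.$$

By (3), $\beta(n)r_n\le W$. By (7) and (8), $K\le\Delta\min\{hM,\Gamma\beta(n)\}$. Multiplying the display by $K/M$ yields

$$\frac{3K}{4M}\le10Kf+2hi+10\Gamma W,$$

which proves (a).

(b) Put $\omega=P(I_0=0)$. We bound the holding cost and the waiting cost in turn.

Fix $x>0$. Call period $u$ an *entrance* if $0<I_u<x$ and either $A_u>0$ or $I_{u-1}\ge x$. A delivery separates any two entrances, so their rate is at most $f$. If $0<I_0<x$, then tracing (2) backward leads to an entrance $u\le0$ with $D(u,0]<x$. By independence,

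$$P(0<I_0<x)\le f\sum_{v\ge0}P(D(0,v]<x)=fM(x).$$

For $x\le\Delta$, it follows that $P(I_0\ge x)\ge M(x)[(1-\omega)/M-f]^+$. Integrating and using (8),

$$hi\ge K[(1-\omega)/M-f].\tag{9}$$

Next, put

$$H_j=\sum_{t=0}^{j-1}E(\Delta-D(0,t])^+=\int_0^\Delta E\min(T_x,j)\,dx.$$

Wald's identity gives $E\min(D_1,y)\ge y/M(y)\ge y/M$ for $0<y\le\Delta$. Apply this with $y=(\Delta-D(0,t])^+$ and sum over $t<j$ to obtain

$$E\min(\Delta,D(0,j])\ge H_j/M.\tag{10}$$

A *stockout spell* starts at $u$ if $I_u=0$ and either $A_u>0$ or $I_{u-1}>0$. It ends just before the next delivery. The spells partition the periods without stock, and their rate $\nu$ is at most $f$. If $\omega>0$, condition on a start at time 0, and let $\sigma$ be the length of the spell. Stationarity gives $\nu E\sigma=\omega$.

Nobody is served in periods $1,\dots,\sigma-1$. Thus, for $0\le t<\sigma$,

$$U_jB(t)\ge\chi_t:=\min\{\Delta,\,D((t-j)^+,t]\}.$$

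The event $\{\sigma>v\}$ is independent of $\chi_{v+j}$. Sum $\chi_t$ over $0\le t<\sigma+j$, and remove the last $j$ terms, each of which is at most $\Delta$. By (10),

$$E\sum_{t<\sigma}\chi_t\ge\sum_{t<j}E\chi_t+E\sigma\,E\chi_j-j\Delta\ge(E\sigma/M-1)H_j.$$

Multiplying by $\nu$ gives $EU_jB(0)\ge(\omega/M-f)^+H_j$, which is also true when $\omega=0$. Letting $j\to\infty$ gives the corresponding bound on $EB_0$. By Lemma 2(d) and (8),

$$W\ge V_\beta(B)\ge(\omega/M-f)^+\int_0^\Delta E\beta(T_x)\,dx\ge K(\omega/M-f).$$

Adding (9) completes the proof. ■

**THEOREM 8:** *In the model of Section 2, let $\beta$ be nondecreasing with $\beta(0)=0<\beta(1)$.*

*(a) $\rho(\beta)<\infty$ if and only if $\beta$ is doubling. In that case, $\rho(\beta)\le131\kappa^4+28\kappa\Gamma$.*

*(b) If $\beta$ is concave, then $\rho(\beta)\le6$, and $C^{sS}\le4C^*$ when $K=0$. Neither constant can be replaced by a number below 2 that is valid for all concave $\beta$.*

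PROOF: Take any benchmark of finite cost. If $\beta$ is doubling, then $\beta(w)\le\kappa^3\beta(\lceil w/8\rceil)$. Theorem 5(a) thus gives a base-stock policy with $C_1\le2hi+131\kappa^3W$. This settles the case $K=0$. For $K>0$, apply Lemma 6 with $\gamma=\kappa$, and then Lemma 7(a).

If $\beta$ is concave, first replace the benchmark's service rule by that of Lemma 1(b), with $Y$ its original backlog and the newest customers served first. This secures (2) at no extra cost. Theorem 5(b) gives $C_1\le2hi+4W$, which settles the case $K=0$. For $K>0$, Lemma 6 with $\gamma=1$ and Lemma 7(b) give an (s,S) policy whose cost is at most

$$4Kf+4hi+6W.$$

Taking the infimum over benchmarks proves the upper bounds. The two lower bounds are proved in Section 5. ■

## 5. WORST-CASE EXAMPLES

### 5.1. Costs That Are Not Doubling

Fix $a>0$ and an integer $w\ge4a$. Let $L=0$, and let demand be Bernoulli with mean $\lambda=a/w\le1/4$. Set

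$$K=a\beta(w),\qquad h=\lambda e^{-4a}\beta(2w).$$

Ordering up to zero every $w$ periods, with FCFS service, holds no stock and keeps every wait at most $w$. Hence

$$C^*\le K/w+\lambda\beta(w)=2\lambda\beta(w).$$

Consider an (s,S) policy with any service rule. If $S-s\le1$, it eventually orders after every demand and costs at least $K\lambda=a\lambda\beta(w)$.

If $S-s>1$, the position after ordering takes $\lceil S-s\rceil\ge2$ values equally often. Only from the lowest does a demand trigger an order. Let $\mathcal E_t$ be the event that the position is not the lowest, $A_t=0$, and $I_{t-1}\le1/2$. On average over $t$,

$$P(\mathcal E_t)\ge\tfrac12-\lambda-2EI_{t-1}.$$

Independently of $\mathcal E_t$, a demand occurs in period $t$ and none in the next $2w$ periods with probability $\lambda(1-\lambda)^{2w}\ge\lambda e^{-4a}$. When both events occur, at least half of that demand waits $2w$ periods or more. The expected waiting cost of $D_t$ is thus at least $(h/2)P(\mathcal E_t)$. Adding the holding cost $hEI_{t-1}$ shows that the average cost is at least $h/8$. Therefore

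$$\rho(\beta)\ge\min\Big\{\frac a2,\ \frac{e^{-4a}}{16}\cdot\frac{\beta(2w)}{\beta(w)}\Big\}.$$

If $\beta$ is not doubling, then $\beta(2w)/\beta(w)$ is unbounded as $w\to\infty$. Hence $\rho(\beta)\ge a/2$ for every $a$, and $\rho(\beta)=\infty$.

This does not conflict with optimality theorems stated for a loss function. Here the position is negative, and the waiting cost depends on ages that the position does not record.

### 5.2. A Fixed Charge

Return to the example of Section 2.3, where $K=0$ and $C^*\le\varepsilon$. Under any service rule, at least $(D_t-A_t)^+-I_{t-1}$ of the demand in period $t$ is late. Since $h=1$, the cost is at least the average of $E(D_t-A_t)^+$.

If $S-s\le1$, then $A_t$ is eventually an independent copy of $D_t$, and this average is $2\varepsilon(1-\varepsilon)$. If $S-s>1$, the mean order cycle is at least $1+\varepsilon$. A fraction of at least $\varepsilon/(1+\varepsilon)$ of the periods then has no delivery, so the average is at least $2\varepsilon/(1+\varepsilon)$. In both cases,

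$$C^{sS}\ge2\varepsilon(1-\varepsilon)\ge2(1-\varepsilon)C^*.$$

Letting $\varepsilon\to0$ completes the proof of Theorem 8.

## 6. CONCLUDING REMARKS

When every late unit costs something and the order of service is free, the uniform adequacy of (s,S) ordering depends on the growth of the waiting cost and not on its shape. Under the doubling condition, only a bounded factor is lost by ignoring the pipeline and the ages of the backorders when ordering. Section 2.3 shows that no such bound holds if FCFS is imposed as well.

The results have limits. The spread $S-s$ is given explicitly by (8), but the level $S$ and the service rule are built from the benchmark. The guarantee is therefore an existence result and not an efficient algorithm. The constants are not claimed to be sharp. Random lead times, ready-rate charges, and indivisible units are not treated. Costs with a grace period, for which $\beta(1)=0$, are covered only by Theorem 5(a). It remains open whether that theorem holds without dividing the waits by a constant.
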